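\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\bpsi}{\overline{\psi}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf UNIFORM TAIL ESTIMATES FOR NORMED SUMS:}\\[2mm]
{\bf THE BEST CONSTANT FOR INDICES $1/2\le r\le 1$,}\\[2mm]
{\bf AND HEAVY TAILS WITHOUT REGULAR VARIATION}\\[4mm]
{\sc Abstract.}
\end{center}

Let $U(x)$ be the supremum over $n$ of the tails of naturally normed sums of independent copies of $\xi$. Ostrovsky and Sirota estimated $U$ for symmetric $\xi$ through a majorant of one minus the characteristic function. We improve their bound whenever the majorant is a Bernstein function $\Psi$. If $\Psi(t)/\sqrt t$ is nondecreasing, our bound is the best that follows from such a majorant. For $\Psi(t)=Kt^r$, $1/2\le r\le1$, the best constant uniform in $K$ is expressed through the first zero of the Bessel function $J_{-r/2}$.

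We also determine the order of $U$ for every law of the Feller class that is not attracted to the normal law, with no further regularity of the tail. For symmetric laws of this kind, all limit points at infinity of the ratio of $U(x)$ to $\sup_n n\PP(|\xi|\ge xb(n))$, where $b(n)$ is the norming sequence, lie in $[1/2,3/2]$. Neither endpoint can be improved.

\section{Introduction. Notation. Statement of the problem.}

Let $\xi$ be a real random variable (r.v.), not a.s. zero, and let $\xi_1,\xi_2,\ldots$ be independent copies of it. For any r.v. $\eta$ write $\psi_\eta(t)=\EE(1-\cos t\eta)$. Put $\psi=\psi_\xi$ and
$$
T(x)=\PP(|\xi|\ge x),\qquad Q(x)=\EE\min(\xi^2/x^2,1),\qquad
\bpsi(t)=\sup_{0<\lambda\le1}\frac{\psi(\lambda t)}{\psi(\lambda)},
$$
with $0/0=0$. Given positive numbers $b(n)$, define
$$
S(n)=\frac{\xi_1+\dots+\xi_n-A(n)}{b(n)},\qquad U(x)=\sup_{n\ge1}\PP(|S(n)|\ge x),
$$
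where $A(1)=0$ and $A(n)=n\EE\,\xi 1\{|\xi|<b(n)\}$ for $n\ge2$. For symmetric $\xi$ the centering vanishes.

Ostrovsky and Sirota \cite{OS}, following Braverman, use the norming
$$
b(1)=1,\qquad n\,\psi(1/b(n))=1,\quad n\ge2. \eqno(1.1)
$$
Whenever we refer to (1.1), $1/b(n)$ is the least positive root, the roots are assumed to exist, and $\xi$ is scaled so that $b(2)>1$ and $\psi(1)\le1$. For symmetric $\xi$, Bernoulli's inequality then gives
$$
\psi_{S(n)}(t)\le n\psi(t/b(n))\le\bpsi(t). \eqno(1.2)
$$
From this and the classical truncation inequality they obtain \cite[Theorem 2.1]{OS}
$$
U(x)\le x\int_0^{2/x}\bpsi(t)\,dt. \eqno(1.3)
$$
They apply (1.3) to the tails
$$
T(x)=x^{-r}(\log x)^\gamma L(\log x),\qquad x>e, \eqno(1.4)
$$
with $L$ positive, continuous and slowly varying. For $0<r<2$, under monotonicity conditions, they find $U\le CT$ or $U\le Cx^{-r}$ \cite[Theorems 2.3, 2.4]{OS}.

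\vspace{3mm}
{\bf We ask for the best bound that can be deduced from (1.2), and for the true size of $U$ when (1.4) is dropped.}
\vspace{3mm}

Section 2 answers the first question for a wide class of concave majorants. In particular, if $\bpsi(t)\le Kt^r$ with $0<r\le1$, the factor $2^{r+1}/(r+1)$ produced by (1.3) can be replaced by
$$
B_r=\frac1{\sqrt\pi}\,\Gamma\Big(\frac{1+r}2\Big)\,\Gamma\Big(1-\frac r2\Big)\,(j_{-r/2})^{r}, \eqno(1.5)
$$
where $j_\nu$ is the first positive zero of $J_\nu$. For $1/2\le r\le1$ this factor is the best possible.

Bounds of this type with the right order are classical; see \cite{Gi} for the Fourier formulation. For $r=1$ our upper bound is Chernykh's inequality \cite{Ch}. Test functions of the form $f(y)^2/(1-y^2)$, also with Bessel $f$, are known from work on the Jackson and Logan problems \cite{Ch,Yu,Lo,GIT}, and we borrow this device. Our contribution is to choose $f$ through the equilibrium measure of the majorant, and to prove that an extremal law respects the majorant on the whole line.

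Section 3 treats the second question. The earlier work closest to it compares $\PP(|S(n)|\ge x)$ with $nT(xb(n))$ for the same $n$. Heyde \cite{He} obtained the right order when $\liminf T/Q>0$. Cline and Hsing \cite[Theorem 3.2]{CH} obtained it for dominatedly varying tails, with constants depending on the jumps of the tail. Asymptotic equivalence is a matter of subexponentiality \cite{CH,DDS}; it fails for St. Petersburg sums and semistable laws, whose tails are described in \cite{BGK,WY}. The general estimates of \cite{HM} have constants inside the argument, which matters when $T$ has large drops.

We use the standard truncation method \cite{FN,Na}. The new point is that the supremum over $n$ supplies the missing regularity. It suffices to assume $0<\limsup T/Q<1$, and the resulting constants are absolute.

Section 4 contains complements and lists what remains open. Below, $c$ and $C$ are positive constants that may change from line to line, and $\widehat\sigma(y)=\int e^{ity}\sigma(dt)$.

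\section{Main result: the best bound through the characteristic function}

{\bf Definition 2.1.} The class ${\cal B}$ consists of the even continuous functions $\Psi\not\equiv0$ such that $\Psi(0)=0$ and $\Psi'$ is completely monotone on $(0,\infty)$.

\vspace{2mm}
These Bernstein functions are increasing and concave on $[0,\infty)$. Examples are $K|t|^r\log^\gamma(1+1/|t|)$ with $0<r\le1$, $0\le\gamma\le r$.

Write $\Psi'(t)=\int_{[0,\infty)}e^{-\lambda t}\varrho(d\lambda)$. Then
$$
\Psi(t)=\int_{\mathbb R}(1-\cos ty)\,p(y)\,dy,\qquad p(y)=\frac1\pi\int\frac{\varrho(d\lambda)}{\lambda^2+y^2}>0 .
$$
For a real measure $\sigma$ with compact support put $I(\sigma)=\iint\Psi(t-s)\,\sigma(dt)\sigma(ds)$. It follows that
$$
I(\sigma)=-\int|\widehat\sigma(y)|^2p(y)\,dy<0\quad\mbox{if }\sigma(\mathbb R)=0,\ \sigma\ne0. \eqno(2.1)
$$
Thus $I$ is strictly concave and weakly continuous on the probability measures on $[-a,a]$. It has a unique maximizer $k_a$, the equilibrium measure, which is necessarily even. Put $m(a)=I(k_a)$.

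\vspace{3mm}
{\bf Lemma 2.1.} {\it Let $\Psi\in{\cal B}$.

(i) $\Psi*k_a=m(a)$ on $[-a,a]$. No other probability measure on $[-a,a]$ has a constant potential there.

(ii) $k_a=w(\delta_{-a}+\delta_a)+g(t)dt$, where $w\ge0$ and $g$ is even and nondecreasing on $(0,a)$.

(iii) For each $x>0$ there is a least $a=a(x)>0$ with $\widehat k_a(x)=0$. It satisfies $\pi/(2x)\le a(x)\le\pi/x$, and $\widehat k_{a(x)}>0$ on $(-x,x)$.}

\vspace{2mm}
{\bf Proof.} (i) Varying $k_a$ towards a point mass gives $\Psi*k_a\le m(a)$ on $[-a,a]$. Hence equality holds on the support. The potential is concave on each gap of the support, and it increases away from the convex hull of the support. So it is also at least $m(a)$ on $[-a,a]$. Conversely, if a probability measure $k$ has constant potential on $[-a,a]$, then $I(\sigma)=I(k)+I(\sigma-k)\le I(k)$ for every real $\sigma$ of mass one on $[-a,a]$. Therefore $k=k_a$.

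(ii) We use a result of Schied and Strehle \cite[Theorem 4(b)]{SS}. Let $G$ be nonconstant, completely monotone on $(0,\infty)$ and integrable at zero. Then the minimizer of $\iint G(|t-s|)\sigma(dt)\sigma(ds)$ among real measures of mass one on $[-a,a]$ has on $(-a,a)$ a density $\sum_i c_it^{2i}$ with all $c_i\ge0$.

For bounded $\Psi$, apply this to $G=\Psi(\infty)-\Psi$. In general, the bounded functions $\Psi_j(t)=\int_0^{|t|}e^{-s/j}\Psi'(s)ds$ belong to ${\cal B}$ and tend to $\Psi$ locally uniformly. By uniqueness, their equilibrium measures tend weakly to $k_a$. Their densities are monotone in $|t|$ and at most $1/(a-|t|)$, so Helly's theorem gives (ii).

(iii) Rescaling to $[-1,1]$ and using uniqueness, we see that $\widehat k_a(x)$ is continuous in $a$. It is positive for $ax<\pi/2$. For $ax=\pi$, (ii) gives
$$
\widehat k_a(x)=-2w+2\int_0^{a/2}\big(g(t)-g(a-t)\big)\cos(\pi t/a)\,dt\le0 .
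$$
So the least root exists and lies in the stated interval. Finally, $\widehat k_a(y)$ is strictly decreasing for $0\le y\le\pi/a$. $\Box$

\vspace{3mm}
We define
$$
M_\Psi(x)=m(a(x)). \eqno(2.2)
$$

{\bf Example 2.1.} Let $\Psi(t)=|t|^r$, $0<r<1$. Then $k_a$ has density proportional to $(a^2-t^2)^{-(1+r)/2}$, a classical fact \cite{PS}. Indeed, for $a=1$ the derivative of the potential at $t\in(-1,1)$ is a multiple of
$$
\int_{-1}^1{\rm sgn}(t-s)\,|t-s|^{r-1}(1-s^2)^{-(1+r)/2}\,ds,
$$
and the substitution $s=(t+z)/(1+tz)$ makes the integrand odd in $z$. Evaluating the potential at zero and using Poisson's integral for $J_\nu$, we get
$$
m(a)=\frac{a^r}{\sqrt\pi}\,\Gamma\Big(\frac{1+r}2\Big)\Gamma\Big(1-\frac r2\Big),\qquad
\widehat k_a(y)=C\,(ay)^{r/2}J_{-r/2}(ay),\quad y>0. \eqno(2.3)
$$
For $r=1$ we have $k_a=(\delta_{-a}+\delta_a)/2$, and (2.3) still holds. Hence $M_\Psi(x)=B_rx^{-r}$ for $0<r\le1$.

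\vspace{3mm}
{\bf Theorem 2.1.} {\it Let $\Psi\in{\cal B}$, $x>0$ and $a=a(x)$.

{\bf A.} Every r.v. $\eta$ with $\psi_\eta\le\Psi$ on $[0,2a]$ satisfies $\PP(|\eta|\ge x)\le M_\Psi(x)$. In particular, if $\xi$ is symmetric, the norming is (1.1), and $\bpsi\le\Psi$ on $[0,2\pi/x]$, then
$$
U(x)\le M_\Psi(x). \eqno(2.4)
$$

{\bf B.} This is strictly better than the bound that (1.3) gives for the same majorant:
$$
M_\Psi(x)\le\frac{x}{2-\sin2}\int_0^{2/x}\Psi(t)\,dt .
$$

{\bf C.} Suppose that $M_\Psi(x)\le1$ and that $\Psi(t)/\sqrt t$ is nondecreasing on $(0,3\pi/x]$. Then
$$
\max\big\{\PP(|\eta|\ge x):\ \psi_\eta\le\Psi\mbox{ on }\mathbb R\big\}=M_\Psi(x), \eqno(2.5)
$$
and the maximum is attained by a symmetric r.v.}

\vspace{2mm}
{\bf Proof.} Write $k=k_a$ and $m=m(a)$.

{\it Step 1: the upper bound.} Put
$$
u(t)=x\int_{(-\infty,t]}\sin(x(t-s))\,k(ds).
$$
Since $\widehat k(\pm x)=0$, the function $u$ vanishes outside $[-a,a]$. It satisfies $u''+x^2u=x^2k$ in the sense of distributions, so $\widehat u(y)=\widehat k(y)/(1-y^2/x^2)$. Hence $u$ is even and has integral one. For $-a\le s\le t\le0$ we have $0\le x(t-s)\le\pi$, so $u\ge0$.

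Thus $v=u*k$ is an even probability density on $[-2a,2a]$, and
$$
\widehat v(y)=\frac{\widehat k(y)^2}{1-y^2/x^2}\le0\quad\mbox{for }|y|\ge x
$$
(at $|y|=x$ by continuity). Also $\widehat v\le1$ everywhere. By Lemma 2.1(i),
$$
\PP(|\eta|\ge x)\le\EE(1-\widehat v(\eta))=\int\psi_\eta v\,dt\le\int\Psi v\,dt=\int(\Psi*k)\,u\,dt=m .
$$
Together with (1.2) this proves A.

\vspace{2mm}
{\it Step 2: the extremal measure.} If $\sigma$ is a real measure of mass $z$ on $[-a,a]$, Lemma 2.1(i) and (2.1) give
$$
z^2m-I(\sigma)=-I(\sigma-zk)\ge0 .
$$
So $m-\Psi$ is positive definite on $(-2a,2a)$. By Krein's theorem \cite{Kr}, a continuous positive definite function on such an interval is the restriction of the Fourier transform of a finite positive measure. After symmetrization we obtain an even measure $\nu$ of mass $m$ such that
$$
\psi_*(t):=\int(1-\cos ty)\,\nu(dy)=\Psi(t),\qquad |t|\le2a. \eqno(2.6)
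$$
Moreover, $\int\widehat k^2d\nu=m-I(k)=0$. Hence $\nu$ is carried by the zeros of $\widehat k$, and therefore
$$
\nu\{|y|\ge x\}=m,\qquad \psi_**k\equiv m\ \mbox{ on }\mathbb R. \eqno(2.7)
$$
Since $2/x\le2a$, we may integrate (2.6) over $[0,2/x]$:
$$
x\int_0^{2/x}\Psi(t)\,dt=2\int\Big(1-\frac{\sin(2y/x)}{2y/x}\Big)\nu(dy)\ge(2-\sin2)\,m .
$$
This proves B.

\vspace{2mm}
{\it Step 3: $\psi_*\le\Psi$ on $[2a,3a]$.} Put $H(s)=(\Psi-\psi_*)(2a+s)$ for $s\ge0$ and $H(s)=0$ for $s<0$. Let
$$
F(s)=wH(s)+\int_0^aH(s-\tau)\,g(a-\tau)\,d\tau. \eqno(2.8)
$$
Then $F=0$ on $(-\infty,0]$. By (2.6) and (2.7), for $0\le s\le a$,
$$
F(s)=\big((\Psi-\psi_*)*k\big)(a+s)=(\Psi*k)(a+s)-m .
$$
So $F$ is nondecreasing on $(-\infty,a]$.

By Lemma 2.1(ii), $g(a-\tau)=\mu((\tau,a])$ a.e., where $\mu$ is a positive measure on $(0,a]$ with $\int z\,\mu(dz)<\infty$. If $\mu=0$, then $H=2F\ge0$ on $[0,a]$.

Let $\mu\ne0$. Convolve $H$ and $F$ with a smooth probability density on $[0,\varepsilon]$. The resulting functions $H_\varepsilon,F_\varepsilon$ satisfy (2.8) and vanish on $(-\infty,0]$, and $F_\varepsilon$ is nondecreasing on $(-\infty,a]$. Differentiation gives
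$$
0\le F_\varepsilon'(s)=wH_\varepsilon'(s)+\int\big(H_\varepsilon(s)-H_\varepsilon(s-z)\big)\,\mu(dz),\qquad s\le a .
$$
Suppose the minimum of $H_\varepsilon$ on $[0,a]$ is negative, and let $s$ be the first point where it is attained. Then $H_\varepsilon'(s)\le0$ and the integrand is strictly negative, a contradiction. Letting $\varepsilon\to0$, we get $H\ge0$ on $[0,a]$.

\vspace{2mm}
{\it Step 4: $\psi_*\le\Psi$ on $[3a,\infty)$.} Under the assumption of C, $\Psi(t)\le\Psi(3a)\sqrt{|t|/(3a)}$ for $|t|\le2a$. By (2.3) with $r=1/2$,
$$
m=I(k)\le\frac{\Gamma(3/4)^2}{\sqrt{3\pi}}\,\Psi(3a)<\frac12\Psi(3a),
$$
the numerical factor being $0.489\ldots$ Hence $\psi_*(t)\le2m\le\Psi(t)$ for $t\ge3a$.

The r.v. $\eta$ with law $\nu+(1-m)\delta_0$ therefore has $\psi_\eta=\psi_*\le\Psi$ on $\mathbb R$ and $\PP(|\eta|\ge x)=m$. $\Box$

\vspace{3mm}
For power majorants the constant is also optimal for $U$ itself.

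\vspace{3mm}
{\bf Theorem 2.2.} {\it Let $0<r\le1$. Let $\xi$ be symmetric, with norming (1.1), and let $\bpsi(t)\le Kt^r$ on $(0,1]$. Then
$$
U(x)\le KB_r\,x^{-r},\qquad x\ge2\pi. \eqno(2.9)
$$
If $1/2\le r\le1$ and $K>1$, the supremum of $x^rU(x)$ over all such $\xi$ is at least $(K-1-o(1))B_r$ as $x\to\infty$. So for these $r$, the factor $B_r$ in (2.9) cannot be replaced by a smaller number depending only on $r$.}

\vspace{2mm}
{\bf Proof.} Inequality (2.9) follows from (2.4) and Example 2.1.

For large $x$, let $\eta$ be the symmetric extremal r.v. of Theorem 2.1.C for the majorant $(K-1)|t|^r$ and the level $x+\sqrt x$. Let $\zeta$ be independent of $\eta$ with characteristic function $(1-|t|^r)_+$, which exists by P\'olya's criterion. For $\xi=\zeta+\eta$ and $0\le t\le1$,
$$
t^r\le\psi(t)=t^r+(1-t^r)\psi_\eta(t)\le Kt^r,\qquad\psi(1)=1 .
$$
So the conventions in (1.1) hold, and $\bpsi(t)\le Kt^r$ on $(0,1]$. Finally,
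$$
U(x)\ge T(x)\ge\PP(|\eta|\ge x+\sqrt x)\,\PP(|\zeta|\le\sqrt x)=(K-1-o(1))B_r\,x^{-r}.\quad\Box
$$

{\bf Remark 2.1.} We have $B_1=\pi/2$ and $B_{1/2}\approx1.200$, and $B_r\to1$ as $r\to0$. The corresponding values from (1.3) are $2$, $1.886$ and $2$.

\section{Main result: heavy tails without regular variation}

In this section $\xi$ need not be symmetric. We have $T\le Q$ and
$$
y^2Q(y)=2\int_0^yuT(u)\,du. \eqno(3.1)
$$
Thus $Q$ is continuous and nonincreasing, while $y^2Q(y)$ is nondecreasing. Put
$$
\omega=\limsup_{y\to\infty}T(y)/Q(y)\in[0,1].
$$
The condition $\omega=0$ describes the domain of attraction of the normal law (for nondegenerate $\xi$). The condition $\omega<1$ defines the Feller class \cite{Fe}.

\vspace{3mm}
{\bf Definition 3.1.} A strictly increasing positive sequence $b(n)$ is {\it natural} if, for some $c_1,c_2>0$,
$$
c_1\le nQ(b(n))\le c_2,\qquad
\limsup_{n\to\infty}\frac{b(\lfloor\lambda n\rfloor)}{b(n)}<1\ \mbox{ for all }\lambda\in(0,1). \eqno(3.2)
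$$

Such sequences always exist. Indeed, solutions of $nQ(b(n))=c$, with $0<c<\PP(\xi\ne0)$, satisfy $b(l)/b(n)\le\sqrt{l/n}$ for $l<n$. The sequence (1.1) is natural whenever $\omega<1$; see Remark 3.1. Define
$$
W(x)=\sup_{n\ge1}\,nT(xb(n)),
$$
$$
U_\infty(x)=\limsup_{n\to\infty}\PP(|S(n)|\ge x),\qquad W_\infty(x)=\limsup_{n\to\infty}nT(xb(n)).
$$
Put $\chi=1/2$ if $\xi$ is symmetric, and $\chi=1$ otherwise.

\vspace{3mm}
{\bf Theorem 3.1.} {\it Let $b(n)$ be natural. Assume either

(H1) $0<\omega<1$, \ or

(H2) $\omega=0$ and $T(y/2)\le CT(y)$ for all $y>0$.

\noindent Then the following statements hold as $x\to\infty$.

{\bf A.} We have
$$
(1-o(1))W(x)-T(xb(2))\le U(x)\le(1+o(1))W(x)+\chi\,T(xb(1)). \eqno(3.3)
$$
Consequently,
$$
\frac12\le\liminf\frac{U(x)}{W(x)}\le\limsup\frac{U(x)}{W(x)}\le1+\chi. \eqno(3.4)
$$

{\bf B.} Under (H1),
$$
U_\infty(x)\sim W_\infty(x). \eqno(3.5)
$$
Moreover, there is $\theta\in(0,2]$ such that both $U(x)$ and $U_\infty(x)$ equal $x^{-\theta+o(1)}$.}

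\vspace{3mm}
We first compare $W$ with an expression in $T$ and $Q$ alone. If $b(n)\le b<b(n+1)$, then $Q(b)\ge c_1/(2n)$. Hence
$$
\frac{c_1}2\sup_{b\ge b(1)}\frac{T(xb)}{Q(b)}\le W(x)\le c_2\sup_{b\ge b(1)}\frac{T(xb)}{Q(b)}. \eqno(3.6)
$$
The same holds for $W_\infty$, with upper limits as $b\to\infty$. For $x\ge1$ and $B\ge b(1)$ let
$$
\rho_B(x)=\sup_{b\ge B}Q(xb)/Q(b),\qquad\rho=\rho_{b(1)} .
$$
Then $W_\infty\le W\le c_2\rho$.

\vspace{3mm}
{\bf Lemma 3.1.} {\it If $\omega<1$, then $\rho(x)=x^{-\theta+o(1)}$ for some $\theta\in(0,2]$. If $0<\omega<1$ and $b(n)$ is natural, then $W(x)$ and $W_\infty(x)$ also equal $x^{-\theta+o(1)}$.}

\vspace{2mm}
{\bf Proof.} Each $\rho_B$ is nonincreasing and submultiplicative. The monotonicity of $Q(y)$ and $y^2Q(y)$ gives
$$
x^{-2}\le\rho_B(x)\le\rho(x)\le(B/b(1))^2\rho_B(x).
$$
By Fekete's lemma there is $\theta\in[0,2]$, the same for all $B$, with $x^{-\theta}\le\rho_B(x)=x^{-\theta+o(1)}$. By (3.1), $yQ'/Q=-2(1-T/Q)$ a.e. Therefore $\theta\ge2(1-\omega)>0$.

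Now let $\omega>0$. It remains to bound $W_\infty$ from below. Since $Q(b)\le x^2Q(xb)$, (3.6) gives $W_\infty(x)\ge c_1\omega x^{-2}/2$. This settles the case $\theta=2$.

Let $\theta<2$, fix $\varepsilon>0$, and put $X=x^{1+\varepsilon}$. There are arbitrarily large $b$ with $Q(Xb)/Q(b)\ge X^{-\theta}/2$. For such $b$, (3.1) yields
$$
\frac12X^{2-\theta}\le1+2\int_1^Xu\,\frac{T(ub)}{Q(b)}\,du
\le1+2\int_1^xu\rho(u)\,du+X^2\,\frac{T(xb)}{Q(b)} .
$$
The first two terms on the right do not depend on $b$, and their sum is at most $x^{2-\theta+o(1)}=o(X^{2-\theta})$. Hence $W_\infty(x)\ge c\,x^{-\theta(1+\varepsilon)}$ for all large $x$. Since $\varepsilon$ is arbitrary, the lemma follows. $\Box$

\vspace{3mm}
The next lemma is the usual truncation argument \cite{FN,Na}, in the form we need.

\vspace{3mm}
{\bf Lemma 3.2.} {\it Let $\omega<1$ and let $b(n)$ be natural. For every $\delta\in(0,1/2)$ and $N>0$ there is $\varepsilon\in(0,\delta)$ such that, with $y=xb(n)$ and uniformly in $n$ as $x\to\infty$,
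$$
\PP(|S(n)|\ge x)\ge(1-o(1))\,nT((1+\delta)y), \eqno(3.7)
$$
$$
\PP(|S(n)|\ge x)\le(1-\chi)nT(y)+\chi nT((1-\delta)y)+W(\varepsilon x)^2+O(x^{-N}). \eqno(3.8)
$$}

{\bf Proof.} The case $n=1$ is trivial. Let $n\ge2$, $b=b(n)$ and $h=\varepsilon y$, with $x\ge1/\varepsilon$. Put
$$
Y_i=\xi_i1\{|\xi_i|<h\},\qquad R_l=Y_1+\dots+Y_l-A(n),\quad l\in\{n-1,n\}.
$$
Since $\rho(u)\to0$,
$$
n\EE|\xi|1\{b\le|\xi|<h\}\le nbT(b)+n\int_b^hT(u)\,du\le c_2b\Big(1+\int_1^x\rho(u)\,du\Big)=o(y).
$$
Thus $\EE R_n=o(y)$ and $|\EE Y_1|\le b+o(y)=o(y)$. So $|\EE R_l|\le\delta y/2$ for large $x$. Also
$$
{\bf Var}\,R_l\le nh^2Q(h)\le c_2h^2\rho(\varepsilon x).
$$
Bennett's inequality \cite{Be} implies that a sum $Z$ of independent centered r.v. bounded by $d$ satisfies $\PP(|Z|\ge s)\le2\big(e\,{\bf Var}Z/(sd)\big)^{s/d}$. With $d=2h$ and $s=\delta y/2$ we obtain
$$
\PP(|R_l|\ge\delta y)\le2\big(ec_2\rho(\varepsilon x)\big)^{\delta/(4\varepsilon)}=O(x^{-N}), \eqno(3.9)
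$$
provided that $\varepsilon<\delta$ and $\theta\delta/(4\varepsilon)>N$.

Call $\xi_i$ large if $|\xi_i|\ge h$. Two or more summands are large with probability at most $(nT(h))^2\le W(\varepsilon x)^2$. The case of no large summand contributes $O(x^{-N})$ by (3.9).

Let $\xi_n$ be the only large summand, so that $bS(n)=\xi_n+R_{n-1}$. The event $\{|\xi_n|\ge h,\ |R_{n-1}|\ge\delta y\}$ has probability $O(x^{-N}/n)$. Outside it, $|S(n)|\ge x$ forces either $|\xi_n|\ge y$, or
$$
(1-\delta)y\le|\xi_n|<y\quad\mbox{and}\quad\xi_nR_{n-1}>0 .
$$
Given $\xi_n$, the last inequality has probability at most $\chi$. Summing over the position of the large summand gives (3.8).

For (3.7), consider the event that $|\xi_n|\ge(1+\delta)y$, no other summand is large, and $|R_{n-1}|<\delta y$. It implies $|S(n)|\ge x$, and its probability is at least $T((1+\delta)y)\big(1-W(\varepsilon x)-O(x^{-N})\big)$. The $n$ analogous events are disjoint, and $W(\varepsilon x)\to0$. $\Box$

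\vspace{3mm}
{\bf Proof of Theorem 3.1.} We first dispose of the error terms in (3.8). Under (H1) take $N=3$. By Lemma 3.1,
$$
W(\varepsilon x)^2+x^{-N}=x^{-2\theta+o(1)}+x^{-3}=o(W_\infty(x)).
$$
Under (H2) we have $W(\varepsilon x)\le C(\varepsilon)W(x)\to0$, and $W(x)\ge T(xb(1))\ge cx^{-N_0}$ for some $N_0$ and all $x\ge1$. Take $N>N_0$. In both cases the error terms are $o(W(x))$.

Next we trade the change of level for a change of index. Fix $\lambda\in(1/2,1)$ and put $l=\lfloor\lambda n\rfloor$ for $n\ge2$. Then $1\le l<n\le4l$. By (3.2) and strict monotonicity, there is $\delta\in(0,1/2)$ such that for all $n\ge2$
$$
b(l)\le(1-\delta)b(n),\quad\mbox{and hence}\quad(1+\delta)b(l)\le b(n). \eqno(3.10)
$$
Since $n\le l+1+4(1-\lambda)l$,
$$
nT((1-\delta)xb(n))\le nT(xb(l))\le(5-4\lambda)W(x)+T(xb(1)).
$$
Insert this into (3.8), and note that the term $n=1$ of $U$ equals $T(xb(1))\le W(x)$. As $\lambda$ may be arbitrarily close to one, the upper bound in (3.3) follows.

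Applying (3.7) at the index $l$, we get, uniformly in $n\ge2$,
$$
U(x)\ge(1-o(1))\,l\,T(xb(n))\ge(1-o(1))\big(\lambda nT(xb(n))-T(xb(2))\big).
$$
Together with $U(x)\ge T(xb(1))$, this gives the lower bound in (3.3). Now (3.4) follows from $T(xb(1))\le W(x)$ and $2T(xb(2))\le W(x)$.

For B, let $n\to\infty$ in the same comparisons. By (3.10),
$$
\limsup_n nT((1-\delta)xb(n))\le W_\infty(x)/\lambda,\qquad
\limsup_n nT((1+\delta)xb(n))\ge\lambda W_\infty(x).
$$
Lemma 3.2 gives $(\lambda-o(1))W_\infty\le U_\infty\le(1/\lambda+o(1))W_\infty$, which proves (3.5). The last assertion follows from Lemma 3.1. $\Box$

\vspace{3mm}
{\bf Remark 3.1.} If $\omega<1$, the sequence (1.1) is natural. Put $t_n=1/b(n)$. This sequence decreases strictly, and $\psi\le1/n$ on $[0,t_n]$ for $n\ge2$. The elementary inequalities
$$
\psi(t)\le2Q(1/t),\qquad Q(1/t)\le\frac7t\int_0^t\psi(s)\,ds
$$
give $1/2\le nQ(b(n))\le7$ for $n\ge2$. Let $l=\lfloor\lambda n\rfloor\ge2$ and write $t_l=(1+s)t_n$. Since $\sqrt\psi$ is subadditive, for $s\le1$ we have
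$$
(\lambda^{-1/2}-1)^2\le n\psi(st_n)\le14\rho(1/s).
$$
As $\rho(u)\to0$, the number $s$ is bounded away from zero. This proves (3.2).

\vspace{3mm}
From (3.4) and (3.6) we obtain a criterion.

\vspace{3mm}
{\bf Corollary 3.1.} {\it Under the assumptions of Theorem 3.1, let $b(1)=1$ and let $f$ be any positive function. Then $U(x)=O(f(x))$ as $x\to\infty$ if and only if
$$
T(xb)\le Cf(x)Q(b)\quad\mbox{for all }b\ge1\mbox{ and all large }x. \eqno(3.11)
$$}

For $f=T$ and $f(x)=x^{-r}$, this replaces the hypotheses of \cite[Theorems 2.3, 2.4]{OS} by conditions that are necessary and sufficient among the laws satisfying (H1) or (H2).

\begin{center}{\bf Examples.}\end{center}

{\bf A. The constants $1/2$ and $3/2$ in (3.4) are the best for symmetric laws.} Let $q\ge2$ be an integer, and let $\xi$ be symmetric with $\PP(|\xi|=q^j)=(q-1)q^{-j}$, $j\ge1$. Then $1/y\le T(y)\le q/y$ for $y\ge1$, and $Q(y)-T(y)\asymp1/y$ for large $y$. So (H1) holds, and the sequence $b(1)=1$, $b(2)=3/2$, $b(n)=10n$ $(n\ge3)$ is natural.

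Take $x=\frac23(q^j+s)$ with $s\in\{0,1\}$, put $p=q^{1-j}$, and let $j\to\infty$. The terms $n=1$ of $U$ and $W$ equal $p$. By (3.8), their terms with $n\ge3$ are at most $(0.3+o(1))p$. Thus $W(x)=2p$ for $s=0$, and $W(x)=p$ for $s=1$.

Both $|\xi_1|$ and $|\xi_2|$ are at least $q^{j-1}$ with probability $O(p^2)$. Outside this event, $|\xi_1+\xi_2|\ge q^j+s$ holds exactly when one summand exceeds $q^j$ in modulus, or one has modulus $q^j$ and the other has the same sign. Therefore
$$
U(x)\sim2\Big(\frac pq+\frac12\Big(p-\frac pq\Big)\Big)=\Big(1+\frac1q\Big)p .
$$
For $s=1$ and $q=2$, the ratio $U/W$ tends to $3/2$. For $s=0$ it tends to $(1+1/q)/2$, which is arbitrarily close to $1/2$.

\vspace{2mm}
{\bf B. Condition (H1) allows arbitrarily large drops of the tail.} Let $y_j=2^{j^2}$, and let $\PP(|\xi|=y_j)$ be proportional to $2^jy_j^{-2}$. Then $\omega=1/2$, whereas $T(y_j)/T(2y_j)\to\infty$. This tail is not dominatedly varying, so the results of \cite{He,CH} quoted in Section 1 do not apply to it.

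\section{Concluding remarks}

{\bf A. The role of the assumptions in Theorem 3.1.} The condition $\omega=0$ alone is not enough. For $\xi=\pm1$ with equal probabilities, $W$ eventually vanishes and $U$ does not.

If $\omega=1$, the inequality $Q(y/x)\le T(y)+x^2(Q(y)-T(y))$ and (3.6) give $W_\infty(x)\ge c_1/2$ for all $x\ge1$. For symmetric $\xi$, L\'evy's inequality gives $U\ge(1-e^{-W})/2$, so $U$ does not tend to zero. Thus, among symmetric laws not attracted to the normal law, (H1) covers every case in which $U$ decays under a natural norming.

\vspace{3mm}
{\bf B. Approximation of H\"older classes.} Let $1/4\le\alpha\le1/2$, and consider all $f\in L^2(\mathbb R)$ with $\|f(\cdot+t)-f\|_2\le|t|^\alpha$ for every $t$. The supremum of their distances from the functions with spectrum in $[-x,x]$ equals
$$
(B_{2\alpha}/2)^{1/2}\,x^{-\alpha}.
$$
For the upper bound, apply Step 1 of the proof of Theorem 2.1, with $\Psi=|t|^{2\alpha}/2$, to the finite measure $|\widehat f(y)|^2dy/(2\pi)$. For the lower bound, dilate the extremal measure $\nu$ by a factor $\lambda$, multiply it by $\lambda^{-2\alpha}$, and average over $\lambda\in[1,1+\delta]$. The result is absolutely continuous, is carried by $\{|y|\ge x\}$, and obeys the same majorant. Now let $\delta\to0$.

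\vspace{3mm}
{\bf C. What is not settled.} For $0<r<1/2$ the bound (2.9) holds, but we do not claim that $B_r$ is optimal. Steps 2 and 3 show only that $M_\Psi$ is optimal when the majorant is imposed on $[0,3a(x)]$. For $1<r<2$ the function $|t|^r$ is not in ${\cal B}$; Theorem 3.1 applies to the tails (1.4) in this range, but the best constant in an inequality of the form (2.9) remains open. We have also not determined the best constant in (2.9) for a fixed $K$, or whether the upper constant $2$ in (3.4) is sharp for nonsymmetric laws.

\begin{thebibliography}{99}

\bibitem{Be} G. Bennett. Probability inequalities for the sum of independent random variables. {\it J. Amer. Statist. Assoc.} 57 (1962), 33--45.

\bibitem{BGK} I. Berkes, L. Gy\"orfi, P. Kevei. Tail probabilities of St. Petersburg sums, trimmed sums, and their limit. arXiv:1507.02846.

\bibitem{Ch} N. I. Chernykh. The best approximation of periodic functions by trigonometric polynomials in $L^2$. {\it Mat. Zametki} 2 (1967), 513--522.

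\bibitem{CH} D. B. H. Cline, T. Hsing. Large deviation probabilities for sums of random variables with heavy or subexponential tails. arXiv:2211.16340.

\bibitem{DDS} D. Denisov, A. B. Dieker, V. Shneer. Large deviations for random walks under subexponentiality: the big-jump domain. {\it Ann. Probab.} 36 (2008), 1946--1991.

\bibitem{Fe} W. Feller. On regular variation and local limit theorems. {\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 1 (1967), 373--388.

\bibitem{FN} D. Kh. Fuk, S. V. Nagaev. Probability inequalities for sums of independent random variables. {\it Theory Probab. Appl.} 16 (1971), 643--660.

\bibitem{Gi} D. Gioev. Moduli of continuity and average decay of Fourier transforms: two-sided estimates. arXiv:math/0212254.

\bibitem{GIT} D. Gorbachev, V. Ivanov, S. Tikhonov. Uncertainty principles for eventually constant sign bandlimited functions. {\it SIAM J. Math. Anal.} 52 (2020).

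\bibitem{He} C. C. Heyde. On large deviation problems for sums of random variables which are not attracted to the normal law. {\it Ann. Math. Statist.} 38 (1967), 1575--1578.

\bibitem{HM} P. Hitczenko, S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. {\it Ann. Probab.} 29 (2001), 447--466.

\bibitem{Kr} M. G. Krein. Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues. {\it C. R. (Doklady) Acad. Sci. URSS} 26 (1940), 17--22.

\bibitem{Lo} B. F. Logan. Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions. {\it SIAM J. Math. Anal.} 14 (1983), 253--257.

\bibitem{Na} S. V. Nagaev. Large deviations of sums of independent random variables. {\it Ann. Probab.} 7 (1979), 745--789.

\bibitem{OS} E. Ostrovsky, L. Sirota. Non-improved uniform tail estimates for normed sums of independent random variables with heavy tails, with applications. arXiv:1110.4879.

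\bibitem{PS} G. P\'olya, G. Szeg\H{o}. \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen. {\it J. Reine Angew. Math.} 165 (1931), 4--49.

\bibitem{SS} A. Schied, E. Strehle. On the minimizers of energy forms with completely monotone kernel. {\it Appl. Math. Optim.} 83 (2021); arXiv:1706.04844.

\bibitem{WY} T. Watanabe, K. Yamamuro. Tail behaviors of semi-stable distributions. {\it J. Math. Anal. Appl.} 393 (2012), 108--121.

\bibitem{Yu} V. A. Yudin. The multidimensional Jackson theorem in $L_2$. {\it Mat. Zametki} 29 (1981), 309--315.

\end{thebibliography}

\end{document}
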